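Claude

*Autonomous unpublished manuscript*

# LIMITS ON THE SPEEDUP OF PARALLEL ASYNCHRONOUS HUNGARIAN METHODS FOR RANDOM ASSIGNMENT PROBLEMS

**Abstract**

Parallel Hungarian methods search for several shortest augmenting paths at once and discard those that have become incompatible with the current assignment. We ask how much time this can save when synchronization and communication are free. We consider $n\times n$ problems with independent exponential costs, started from the empty assignment and zero prices, and we charge each search one time unit for each row that it scans. If the persons must be assigned in a prescribed order, the speedup is at most $2+o(1)$, whatever the number of processors. The order may also depend on the data, provided that raising the costs of objects still unassigned would not have changed it so far. The speedup is then $O(n^{1/6}\log^6 n)$ with any number of processors, and $O(\sqrt P\log^6 n)$ with $P$ processors that take the persons in turn and keep each until it is assigned. The proof rests on a rigidity property of the optimal prices that holds simultaneously for all the assignments a schedule can reach near termination.

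## 1. INTRODUCTION

The Hungarian method assigns $n$ persons to $n$ objects by means of $n$ shortest path searches. Balas, Miller, Pekny, and Toth [BMP89] proposed running several of these searches concurrently, in synchronized rounds. Bertsekas and Castañon [BeC89] showed that the rounds can be dispensed with: a path computed from outdated data may be used whenever it is still an augmenting path. In their experiments on a dense problem this removed almost all waiting. Even so, the speedup stayed near or below 2, and the number of rejected paths grew with the number of processors.

This suggests a question. Suppose that processors are unlimited, that locks and copies cost nothing, and that the searches are scheduled as well as possible. How much speedup does the compatibility test itself allow on a typical problem?

We give two upper bounds for independent exponential costs and zero initial prices. Each search is carried out from scratch by one processor, and time is measured in row scans.

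(a) If the augmentations are accepted in a prescribed order of the persons, the speedup is at most $2+o(1)$ (Proposition 1).

(b) If the order depends on the data but is *nonanticipative*, as defined in Section 2, then with probability tending to one the run contains $\Omega(n^{1/3}/\log^6 n)$ searches that are executed one after another, each scanning more than half of the matrix. The speedup is therefore $O(n^{1/6}\log^6 n)$. With $P$ processors that take the persons in turn and keep each until it is assigned, it is also $O(\sqrt P\log^6 n)$ (Proposition 2).

With an idealized clock, the class in (b) contains the synchronous, self-scheduled, and asynchronous schedules of [BeC89].

We know of no earlier bound on the speedup of these methods for random problems. The behavior contrasts with that of greedy matching and related incremental algorithms, which have polylogarithmic dependence depth in random order and tolerate relaxed scheduling [BFS12], [ABK18]. The round lower bound of Nisan [Nis19] concerns deterministic demand query algorithms on worst-case graphs. Our bounds are specific to the Hungarian methods, and do not apply, for example, to the parallel scaling algorithm of Gabow and Tarjan [GaT88].

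Our starting point is an exact description of the optimal prices. Independent exponential increments in the random assignment problem were found by Nair, Prabhakar, and Sharma [NPS05]. Mordant [Mor26] obtained the joint law of a dual solution and its shortest path tree through a matrix-tree determinant, and D'Ambrosio [DAm26] gives a weighted tree form of this law for exponential costs. Lemma 2 below is a rectangular version of their computation. Such laws describe a set of persons fixed in advance. In a parallel run, however, the set of assigned persons is determined by the earlier collisions, so its rows are no longer independent. Most of our work goes into overcoming this.

Section 2 defines the implementations and characterizes compatible iterations. Section 3 treats a prescribed order of acceptance, and Section 4 a data-dependent order. Section 5 relates the results to the published experiments.

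## 2. THE PARALLEL ALGORITHM AND ITS IMPLEMENTATIONS

We minimize total cost; the benefits of [BeC89] are $a_{ij}=-c_{ij}$. The costs $c_{ij}$ are independent exponential variables with mean one. With probability one the matrix is *generic*, that is, its entries are positive and linearly independent over the rationals. We consider only generic matrices. We write $[k]=\{1,\ldots,k\}$, $I+i=I\cup\{i\}$, $I-i=I\setminus\{i\}$, and
$$L=\ln n,\qquad \omega=8L/n .$$

An assignment and a price vector $p$ satisfy *complementary slackness* (CS) if each assigned person $a$ holds an object minimizing $c_{aj}+p_j$. The *reduced cost* of $(a,j)$ is the excess of $c_{aj}+p_j$ over this minimum.

An *iteration* for an unassigned person $i$ runs Dijkstra's method from $i$ in the residual graph, with the reduced costs as lengths. It stops at the first unassigned object reached, called the *terminal*. Each object that is closer than the terminal has its price raised by the difference of the two distances, and the assignment is augmented along the shortest path. The persons *scanned* are $i$ and the holders of these closer objects.

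The algorithm of [BeC89] keeps a master assignment-price pair, which for us is initially empty with zero prices. An iteration works on a copy of some earlier master pair. It is *accepted* if, when it is tested, its path is an augmenting path for the current master assignment. In that case the augmentation is performed, and the master prices are replaced by their componentwise maximum with the prices of the iteration. Otherwise the iteration is discarded. Proposition 1 of [BeC89] states that all master pairs satisfy CS.

The master pair after $k$ acceptances is called *stage $k$*, and $I_k$ is its set of assigned persons. An *implementation* is a measurable rule that produces a terminating run from the matrix $c$ and an independent random element $\xi$. We require that an iteration which scans $s$ persons take at least $s$ time units from reading to acceptance. Everything else may be instantaneous.

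Let $T$ be the duration of the run. Let $T_{\rm ser}$ be the number of scans made by the serial method, which takes the persons in the order $1,\ldots,n$. The *speedup* is $E[T_{\rm ser}]/E[T]$. We use three definitions.

(1) An implementation is *ordered* if $I_k=[k]$ for all $k$.

(2) It is *nonanticipative* if, for all $k$ and $\xi$, the set $I_k$ does not change when costs are increased in the columns of the objects that are unassigned at stage $k$.

(3) It has *width $P$* if every iteration that reads stage $k$ is for a person $i\le k+P$.

Every implementation has width $n$. If each of $P$ processors takes the lowest numbered untried person and then iterates on that person until it is assigned, the width is $P$.

For a set of persons $I$, let $M(I)$ be its cheapest assignment, $f(I)$ the cost of this assignment, and $B(I)$ the set of objects used. We need two classical facts. Among the nonnegative price vectors that vanish outside $B(I)$ and satisfy CS with $M=M(I)$, there is a least one $p(I)$, and [Leo83]
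$$u_a(I):=c_{aM(a)}+p_{M(a)}(I)=f(I)-f(I-a),\qquad a\in I. \tag{1}$$
Also, $f(I)-f(I-a)$ is nondecreasing in $I$ [Sha62]. We put $u_a(I)=0$ for $a\notin I$. Since $p_j(I)=\max\{0,\max_a (u_a(I)-c_{aj})\}$, both $u(I)$ and $p(I)$ are nondecreasing in $I$.

Call an arc *tight* if its reduced cost is zero. A person $a\in I$ is a *root* if its object has price zero. A person $b\in I-a$ is a *parent* of $a$ if the arc $(b,M(a))$ is tight. A price vector as above is the least one if and only if every person descends from a root. Indeed, no price along a tight chain from a root can be lowered, whereas the objects of all other persons can be made slightly cheaper together.

By genericity, the tight arcs contain no cycle, even after all objects of price zero are identified. Hence the parent relation for $p(I)$ defines a rooted forest $F(I)$ on $I$.

Let $\Gamma(I,i)$ be the path found by the iteration for $i$ on $(M(I),p(I))$, and let $s(I,i)$ be the number of persons it scans.

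**Lemma 1:** (a) This iteration produces $(M(I+i),p(I+i))$. The scanned persons are those with $u_a(I+i)>u_a(I)$, and they form the tree of $F(I+i)$ that contains $i$. In every run, stage $k$ is $(M(I_k),p(I_k))$.

(b) Let $I\subset I'$ and $i\notin I'$. The following are equivalent:

(i) $\Gamma(I,i)$ is an augmenting path for $M(I')$.

(ii) The terminal of $\Gamma(I,i)$ is not in $B(I')$.

(iii) $u_i(I+i)=u_i(I'+i)$.

(iv) $\Gamma(I,i)=\Gamma(I',i)$.

**Proof:** (a) The iteration preserves CS and leaves the unassigned objects at price zero, so it produces $M(I+i)$. Afterwards the arcs of the Dijkstra tree are tight, and the holder of the terminal is a root. Every scanned person descends from this root, through the reversed augmenting path and the Dijkstra tree. A former child of a scanned person is itself scanned, so the unscanned persons keep their chains of parents. Thus the new prices are least, and the scanned persons form one tree. They are exactly the persons whose value $u_a$ has increased.

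The last assertion follows by induction. By CS, stage $k$ has assignment $M(I_k)$ and prices at least $p(I_k)$. These prices are the maximum of two vectors $p(I)$ with $I\subset I_k$, so they are also at most $p(I_k)$.

(b) Clearly (iv) implies (i), and (i) implies (ii). By Eq. (1), $u_i(I+i)$ is the alternating sum of the costs along $\Gamma(I,i)$. Hence (iii) and (iv) are equivalent by genericity.

It remains to derive them from (ii). Since $B(\cdot)$ is increasing by part (a), we may add one person at a time and assume $I'=I+a$. The paths $\Gamma(I,i)$ and $\Gamma(I,a)$ then have different terminals. They are therefore disjoint, because the shortest path from any object to the set of unassigned objects is unique. So $\Gamma(I,i)$ is an augmenting path for $M(I')$, which gives $u_i(I'+i)\le u_i(I+i)$. Monotonicity gives the reverse inequality. **Q.E.D.**

Lemma 1(b) shows why natural schedules are nonanticipative. Suppose that paths are tested in the order in which their searches finish, as in the three implementations of [BeC89]. Suppose also that the choice of persons and the timing of all events are determined by $\xi$ and by the permanent labels that the searches have produced so far. When the $k$th accepted search finishes, every finished search has its terminal in $B(I_k)$, for otherwise it would have been accepted. Thus no object outside $B(I_k)$ has been permanently labeled, and raising the costs of these objects changes nothing up to that moment.

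## 3. SPEEDUP WITH A PRESCRIBED ORDER OF ACCEPTANCE

We first find the law of $F([k])$. Put $m=n-k$ and $u=u([k])$, and let $q_a$ be the price of the object of $a$. Define
$$\varphi(q)=\exp\Big(-\sum_{a\le k}(u_a-q)^+\Big),\qquad \lambda_a=\varphi(u_a),\qquad \kappa=\varphi(0),\qquad w_{ab}=\int_0^{\min\{u_a,u_b\}}\varphi(q)\,dq .$$
Since $\varphi'(q)=\varphi(q)\,\#\{b\mid u_b>q\}$, we have $\kappa+\sum_b w_{ab}=\lambda_a$.

Given $u$, we may therefore define the *product law*, under which the persons act independently as follows. Person $a$ is a root, with $q_a=0$, with probability $\kappa/\lambda_a$. It has parent $b$ (possibly $b=a$) and $q_a=q$ with density $\varphi(q)/\lambda_a$, for $0<q<\min\{u_a,u_b\}$. Under this law, for $\theta\ge0$,
$$\Pr(\text{the parent of $a$ is $b$})=\frac{w_{ab}}{\lambda_a}\le u_a,\qquad \Pr(q_a\le\theta)=\frac{\varphi(\min\{\theta,u_a\})}{\lambda_a}\ge\varphi(\theta). \tag{2}$$

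**Lemma 2:** (a) Given $u$, the forest $F([k])$ and the prices $q_a$ have the product law conditioned on the absence of cycles. This event has probability $\kappa$.

(b) Given the assignment, the forest, $u$, and the prices, the entries of the nontight arcs in rows $1,\ldots,k$ are independent. Each $c_{aj}$ is $(u_a-p_j)^+$ plus an exponential variable with mean one.

(c) Number the persons so that $u_1>\cdots>u_k$. Then $\lambda_1=1$, and $\lambda_2,\ldots,\lambda_k,\kappa$ are distributed as the $k$ largest of $n$ independent uniform variables on $[0,1]$.

(d) With probability $1-O(n^{-2})$, we have $u_a(I)\le\omega$ for all $a$ and $I$.

**Proof:** Fix the assignment and the forest. The tight entries are $c_{aM(a)}=u_a-q_a$ and, when $b$ is the parent of $a$, $c_{bM(a)}=u_b-q_a$. Proceeding from the roots, we see that the change of variables from these entries to $u$ and the nonzero $q_a$ is triangular with determinant $\pm1$. The other entries need only satisfy $c_{aj}>u_a-p_j$. This proves (b).

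After the nontight entries are integrated out, column $j$ contributes the factor $\varphi(p_j)$. The joint density is thus $\kappa^m\prod_a\varphi(q_a)$, which proves the first assertion of (a).

By the matrix-tree theorem, integrating $\prod_a\varphi(q_a)$ and summing over forests gives the determinant of $\kappa\,\mathrm{Id}+\mathcal L$, where $\mathcal L$ is the Laplacian of $w$. Use the numbering in (c), with $u_{k+1}=0$ and $\lambda_{k+1}=\kappa$. Then
$$w_{ab}=\sum_{s\ge\max\{a,b\}}\frac{\lambda_s-\lambda_{s+1}}{s},\qquad \mathcal L=\sum_{s=1}^k(\lambda_s-\lambda_{s+1})\,\Pi_s ,$$
where $\Pi_s$ is the orthogonal projection on the vectors supported in $[s]$ with sum zero. These subspaces are nested, so $\mathcal L$ has eigenvalues $0,\lambda_2-\kappa,\ldots,\lambda_k-\kappa$. The determinant is $\kappa\prod_a\lambda_a$, which completes (a).

The density of $u$ is now proportional to $\kappa^{m+1}\prod_a\lambda_a$. Hence the variables $s(u_s-u_{s+1})=\ln(\lambda_s/\lambda_{s+1})$ are independent exponentials with rates $n-s+1$. This is the standard representation of uniform order statistics, and (c) follows.

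For $k=n$ we obtain
$$E\big[e^{nu_1/2}\big]=\prod_{s=1}^n\Big(1-\frac{n}{2s(n-s+1)}\Big)^{-1}\le\exp\sum_{s=1}^n\frac{n}{s(n-s+1)}=O(n^2).$$
Markov's inequality and the monotonicity of $u(I)$ give (d). **Q.E.D.**

Write $s_k=s([k-1],k)$, so that $T_{\rm ser}=\sum_k s_k$. The limit law in the next lemma is that of a tagged fragment in the process of Aldous and Pitman [AlP98]. The device of cutting walks into blocks and comparing with a complete graph comes from Peres and Revelle [PeR04].

**Lemma 3:** (a) For $m\ge2$, we have $E[s_k]\le n(n-1)/\big(m(m-1)\big)$.

(b) Let $m\sqrt{3/n}\to x\in(0,\infty)$, and let $Z$ be standard normal. Then for $d=1,2$,
$$E\big[(s_k/n)^d\big]\to E\Big[\Big(\frac{Z^2}{Z^2+x^2}\Big)^d\Big].$$

**Proof:** By Lemma 1(a) and symmetry, $E[(s_k/k)^d]$ is the probability that $d+1$ independent uniformly chosen persons lie in one tree of $F([k])$.

Given $u$, consider the walk that moves from $a$ to $b$ with probability $w_{ab}/\lambda_a$ and is killed with probability $\kappa/\lambda_a$. By Lemma 2(a), the forest can be generated by Wilson's algorithm [Wil96]. From each starting point in turn, we run the walk until it is killed or meets the forest built so far, and we add its loop erasure.

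(a) Since $\sum_a w_{ab}=\lambda_b-\kappa$, a walk with a uniform start visits $b$ on the average $\lambda_b/(k\kappa)$ times. Two independent walks therefore meet with probability at most $\sum_b\lambda_b^2/(k\kappa)^2\le1/(k\kappa^2)$. Thus $E[s_k]\le E[\kappa^{-2}]$. By Lemma 2(c), $\kappa$ has the beta law with parameters $m+1$ and $k$, and the bound follows.

(b) By Lemma 2(c) and (d), we may condition on $u$ and assume that $u_1\le\omega$, $\kappa\sim m/n$, and $\lambda_a=1-a/n+O(n^{-2/5})$ for all $a$. Let the walk restart at a uniform person after each kill. Its transition probabilities are then $Q_{ab}=(w_{ab}+\kappa/k)/\lambda_a$, and its stationary law is $\mu_a=\lambda_a/\sum_b\lambda_b=O(1/n)$.

From $\varphi'\le k\varphi$ we get $w_{ab}+\kappa/k\ge\min\{\lambda_a,\lambda_b\}/k$. Together with Eq. (2), this gives the first of the estimates
$$\frac{\mu_b}{3}\le Q_{ab}=O\Big(\frac Ln\Big),\qquad \sum_a\frac{\kappa}{\lambda_a}=O(n^{3/4}),\qquad \sum_a\mu_a^2\sim\frac4{3n},\qquad \epsilon\sim\frac{2x}{\sqrt{3n}}, \tag{3}$$
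where $\epsilon=k\kappa/\sum_a\lambda_a$ is the stationary probability of a kill. The second estimate follows by separating the $O(n^{3/4})$ terms with $\lambda_a\le n^{-1/4}$. The last two follow from $\sum\lambda_a\sim n/2$ and $\sum\lambda_a^2\sim n/3$. In particular, after a uniform start, any given step is a kill with probability $O(Ln^{-1/4})$.

Fix $\alpha>0$, and run $d+1$ independent walks for $\alpha\sqrt n$ steps each. Cut them into blocks of $\beta=\lfloor n^{1/10}\rfloor$ steps, each preceded by a gap of $\lceil L^2\rceil$ steps. Since $Q_{ab}\ge\mu_b/3$, the blocks can be coupled with independent stationary blocks, with failure probability $o(1)$.

Call two times a *coincidence* if the same person is visited at both. By Eq. (3), with probability $1-o(1)$ no gap contains a kill or takes part in a coincidence, and no coincidence lies inside one block.

A stationary block contains a kill with probability $(1+o(1))\beta\epsilon$, since its expected number of pairs of kills is $\beta\epsilon\cdot O(\beta Ln^{-1/4})$. Two independent blocks meet with probability $(1+o(1))\beta^2\sum\mu_a^2$, since their expected number of pairs of coincidences is $O(\beta^4L^2/n^2)$. Given either block, the probability that they meet is still $O(\beta^2/n)$.

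Consider the indicators of these two kinds of events. Each is independent of the family of those that involve none of its blocks. By Theorem 2 of [AGG89], the total variation distance between their joint law and that of independent Poisson variables with the same means is at most a constant times the sum of two quantities:

- the sum of the products of the means, over pairs of indicators that share a block;
- the sum of the joint probabilities, over distinct pairs that share a block.

There are $O(\sqrt n/\beta)$ blocks, so both sums are $O(\beta/\sqrt n)$.

The same estimates show that, with probability $1-o(1)$, each block takes part in at most one kill or coincidence. The indicators then determine the order of all kills and coincidences along the walks. Provided every walk has been killed, they determine whether Wilson's algorithm puts all the starting points in one tree. The proviso fails with a limiting probability that tends to zero as $\alpha\to\infty$.

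Now take the complete graph on $N=\lfloor3n/4\rfloor$ nodes, with all weights $w_{ab}=1$ and with $\gamma=x\sqrt N$ in place of $\kappa$. Its walk also satisfies Eq. (3). Hence the probability we seek has the same limit for this graph.

The rooted forests on $N$ nodes have total weight $\gamma(\gamma+N)^{N-1}$. So the tree containing a given node has size $s$ with probability
$$\binom{N-1}{s-1}\frac{s^{s-1}\,\gamma\,(\gamma+N-s)^{N-s-1}}{(\gamma+N)^{N-1}} .$$
By Stirling's formula, if $s/N\to z\in(0,1)$, then $N$ times this probability tends to
$$\frac{x}{\sqrt{2\pi}}\,z^{-1/2}(1-z)^{-3/2}\exp\Big(-\frac{x^2z}{2(1-z)}\Big).$$
This is the density of $Z^2/(Z^2+x^2)$, and Scheffé's theorem completes the proof. **Q.E.D.**

**Proposition 1:** For independent exponential costs and zero initial prices, $E[T_{\rm ser}]\sim\sqrt{\pi/6}\;n^{3/2}$, and every ordered implementation has speedup at most $2+o(1)$.

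**Proof:** Let $\chi_k$ be the indicator that the serial search for person $k\ge2$ scans person $k-1$. If $\chi_k=1$, then $u_{k-1}([k])>u_{k-1}([k-1])$. By Eq. (1), this is the same inequality as
$$u_k([k])>u_k([k-2]+k).$$
By monotonicity and Lemma 1(b), every iteration for $k$ that reads a stage before $k-1$ is then incompatible with stage $k-1$. So the accepted iteration reads stage $k-1$, and at least $s_k$ time units separate stages $k-1$ and $k$. It follows that $T\ge\sum_k s_k\chi_k$.

By the symmetry among persons $1,\ldots,k-1$, we have $E[\chi_k\mid s_k]=(s_k-1)/(k-1)$. We now sum over $k$ using Lemma 3(b), with Lemma 3(a) justifying dominated convergence:
$$\frac{E[T_{\rm ser}]}{n^{3/2}}\to\frac1{\sqrt3}\,E\int_0^\infty\frac{Z^2}{Z^2+x^2}\,dx=\frac{\pi E|Z|}{2\sqrt3}=\sqrt{\frac\pi6},$$
$$\frac{E\big[\sum_k s_k\chi_k\big]}{n^{3/2}}\to\frac1{\sqrt3}\,E\int_0^\infty\Big(\frac{Z^2}{Z^2+x^2}\Big)^2dx=\frac{\pi E|Z|}{4\sqrt3}.$$
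The ratio of the two limits is 2. **Q.E.D.**

## 4. SPEEDUP WITH A DATA-DEPENDENT ORDER OF ACCEPTANCE

When the order depends on the data, Lemma 2 does not describe $F(I_k)$. We separate the columns of the assigned objects from the others. For the assigned columns we show that all searches raise the prices in nearly the same way, with a failure probability small enough to cover every possible $I_k$. For the other columns we use nonanticipation to conclude that the searches have only a few terminals.

Fix the width $P$, and put
$$P^*=\min\{P,n^{1/3}\},\qquad m_0=\big\lfloor\sqrt{n/P^*}\,/L^5\big\rfloor .$$
Throughout, $n$ exceeds a sufficiently large absolute constant. Consider a stage $k$ with $1\le m=n-k\le m_0$, and let
$$r=\min\{P,m\},\qquad K=[k+r],\qquad \delta=L^2\sqrt{r/n}.$$
Then
$$r\le P^*\le n^{1/3},\qquad m\delta\le L^{-3}. \tag{4}$$
The set $K$ contains $I_k$, as well as the person of every iteration that reads stage $k$ or an earlier stage. For a vector $v\ge0$ indexed by $K$ we write $|v|=\sum_a v_a$. Inequalities between vectors, or between a vector and a scalar, are componentwise.

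We begin with an estimate for the single forest $F(K)$. Let $J\subset K$. If all members of $J$ are roots, let $X$ be the union of their trees. For $b\in X$, let $\rho_b$ be the least reduced cost of an arc from a person of $K\setminus X$ to the object of $b$. For $a\in X$, let $h_a$ be the minimum of $2\omega$ and of the $\rho_b$ over all nonroots $b$ on the chain from $a$ to its root, including $a$ itself. Let $A_J$ be the event that all members of $J$ are roots and
$$u(K)\le2\omega,\qquad |X|\le n/2,\qquad \sum_{a\in X}h_a>\delta/2 .$$

**Lemma 4:** If $|J|\le r$, then $\Pr(A_J)\le n^{-20r}$.

**Proof:** We apply Lemma 2 to $K$. Let $\theta$ be the $\lceil3n/4\rceil$th largest coordinate of $u=u(K)$. By Lemma 2(c), $\varphi(\theta)\ge1/5$ except with probability $e^{-\Omega(n)}$. Condition on such a $u$ with $u\le2\omega$. Then $\kappa\ge e^{-2n\omega}=n^{-16}$.

If $|X|\le n/2$, at least $\lceil n/4\rceil$ persons $a\notin X$ have $u_a\ge\theta$. By Lemma 2(b), their arcs to the objects of the persons $b\in X$ with $q_b\le\theta$ have independent exponential reduced costs with mean one. We can therefore construct independent exponential variables $\sigma_b$, $b\in K$, with rate $\lceil n/4\rceil$, which are independent of the forest and the prices, and which satisfy on $A_J$
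$$\rho_b\le\sigma_b\qquad\text{for all } b\in X \text{ with } q_b\le\theta .$$

Fix $t>0$. Call a person $b\notin J$ *blocking* if it is a root, or if $q_b\le\theta$ and $\sigma_b\le t$. Let $X_t$ be the set of persons whose chain of parents reaches $J$ without meeting a blocking person. On $A_J$ we have $\{a\in X\mid h_a>t\}\subset X_t$.

We first estimate $|X_t|$ under the product law. By Eq. (2), each person has any specified parent with probability at most $2\omega$, and each person outside $J$ is blocking with probability at least
$$\tfrac15\big(1-e^{-nt/4}\big)\ge\tau:=\tfrac1{25}\min\{1,nt\}.$$

Put $\ell=\lceil40rL\rceil$ and $R=\lceil\ell L/\tau\rceil$. Choose $\ell$ persons independently and uniformly from $K$. Expose their chains one after another, stopping each chain when it reaches $J$ or a person already exposed. If all $\ell$ persons are in $X_t$, no blocking person is exposed.

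The probability of exposing $R$ persons, none of them blocking, is at most $(1-\tau)^R\le n^{-\ell}$. While fewer than $R$ persons have been exposed, there are at most $2R$ persons at which a chain can stop. Given the past, a chain stops during this period without meeting a blocking person with probability at most
$$\frac{2R}{|K|}+\sum_{j\ge0}(1-\tau)^j\,2R\cdot2\omega\le\frac{5R\omega}{\tau}.$$
Consequently
$$E\big[(|X_t|/|K|)^\ell\big]\le n^{-\ell}+(5R\omega/\tau)^\ell\le2(5R\omega/\tau)^\ell .$$
By Markov's inequality, there is an absolute constant $C$ such that
$$|X_t|\le\frac{5eR\omega n}{\tau}\le\frac{CrL^3}{\min\{1,nt\}^2} \tag{5}$$
except with probability $2e^{-\ell}$. Conditioning on the absence of cycles multiplies this probability by at most $1/\kappa$, so it becomes at most $2n^{-24r}$.

We require Eq. (5) for the $O(L)$ values $t=2^jn^{-2}\le2\omega$, $j\ge0$. Since $X_t$ decreases with $t$, on $A_J$ we would then have
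$$\sum_{a\in X}h_a\le\frac1n+\int_0^{2\omega}\min\Big\{n,\frac{4CrL^3}{\min\{1,nt\}^2}\Big\}\,dt=O\Big(L^{3/2}\sqrt{\frac rn}+\frac{rL^4}{n}\Big).$$
By Eq. (4) this is less than $\delta/2$, a contradiction. Hence $\Pr(A_J)\le O(L)\,n^{-24r}+e^{-\Omega(n)}\le n^{-20r}$. **Q.E.D.**

We next describe the searches in terms of the assigned columns alone. Fix a set $I\subset K$ of $k$ persons and a set $B$ of $k$ objects. Let $U=K\setminus I$, and let $M$ be the cheapest assignment of $I$ onto $B$. The entries $c_{ao}$ with $a\in K$ and $o\notin B$ will be called *free*.

For $y\in[0,\infty)^U$, consider nonnegative prices on $B$ such that
$$v_a\le c_{aj}+p_j,\qquad a\in K,\ j\in B, \tag{6}$$
where $v_a=c_{aM(a)}+p_{M(a)}$ for $a\in I$, and $v_i=y_i$ for $i\in U$. These are difference constraints. Since $M$ is optimal, they have a least solution, and we denote the corresponding vector $v$ by $v(y)$. It satisfies
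$$v_a(y)=\max\Big\{v_a(0),\ \max_{i\in U}\,(y_i-d_{ia})\Big\},\qquad a\in I, \tag{7}$$
where $d_{ia}$ is the least alternating sum of costs along an alternating path from $i$ to $a$. Thus $v(\cdot)$ depends only on the columns in $B$. It is nondecreasing, it is 1-Lipschitz in the maximum norm, and it commutes with componentwise maxima.

We have $B(I)=B$ exactly when every free entry satisfies $c_{ao}>v_a(0)$, and in that case $v(0)=u(I)$. Given the columns in $B$, this event has probability $e^{-m|v(0)|}$.

On this event, Dijkstra's method for $i\in U$ can be described as follows. Let $\mathbf 1_i$ be the $i$th unit vector, and increase the scalar $t$ from zero until $v_a(t\mathbf 1_i)=c_{ao}$ for some free entry. This entry is the last arc of $\Gamma(I,i)$, and at that moment $v(t\mathbf 1_i)=u(I+i)$. In particular, given $B(I)=B$, the quantity
$$z_i=|u(I+i)|-|u(I)|$$
is exponential with rate $m$.

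Call $y$ *tame* if $v(y)\le\omega$ and $|v(y)|\le|v(0)|+10rL/m$. For $J\subset U$, let $y^J$ be obtained from $y$ by setting the coordinates in $J$ to zero. We say that $(I,B)$ is *rigid* if, for all tame $y$ and all $J\subset U$,
$$v(y)\text{ and }v(y^J)\text{ differ in at most }n/2\text{ coordinates}\quad\Longrightarrow\quad|v(y)|-|v(y^J)|\le\delta .$$
In words, a price rise that affects at most half of the persons must be very small. Rigidity is a property of the columns in $B$.

**Lemma 5:** With probability at least $1-n^{-5}$, the pair $(I,B(I))$ is rigid for every $I\subset K$ with $|I|=k$.

**Proof:** Fix $I$, $B$, and the columns in $B$. Suppose that rigidity fails for a tame $y$ and a set $J_0$. We show that the free entries have a fair chance of making this failure visible in $F(K)$.

Put $\eta=n^{-2}$ and $J=\{i\in J_0\mid y_i>\eta\}$. Choose distinct objects $o(i)\notin B$ for $i\in U$, which is possible since $r\le m$, and let $\tilde y_i=c_{i\,o(i)}$. Let $G$ be the event that
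$$y_i-\eta<\tilde y_i<y_i\quad(i\in J),\qquad y_i<\tilde y_i<y_i+\eta\quad(i\in U\setminus J),$$
and that every other free entry satisfies $c_{ao}>v_a(\tilde y)$. This event implies $B(I)=B$. Its probability is the integral of $e^{-m|v(\tilde y)|}$ over a cube of volume $\eta^r$. On this cube $m(|v(\tilde y)|-|v(0)|)\le11rL$, so given the columns in $B$,
$$\Pr(G)\ge n^{-13r}\Pr\big(B(I)=B\big). \tag{8}$$

We claim that $G$ implies $A_J$. Extend $M$ by the pairs $(i,o(i))$, and extend the prices defining $v(\tilde y)$ by zero. The result satisfies CS, so the extended assignment is $M(K)$. Any nonnegative prices satisfying CS with $M(K)$ also satisfy Eq. (6) for $\tilde y$. Hence $u(K)=v(\tilde y)\le2\omega$, and all members of $U$ are roots.

Let $a\in I$ lie in the tree of some $i\in J$. The tight chain from $i$ to $a$ and Eq. (7) give
$$v_a(y^{J_0})\le v_a(\tilde y)=\tilde y_i-d_{ia}<y_i-d_{ia}\le v_a(y).$$
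The vectors $v(y)$ and $v(y^{J_0})$ also differ on $J$. So they differ on all of $X$, and $|X|\le n/2$.

Finally let $\Delta=v(\tilde y)-v(\tilde y^J)$. We have $0\le\Delta\le2\omega$, and the Lipschitz property gives $|\Delta|>\delta-3n\eta>\delta/2$. For $b\in I$ and $a\in K$, Eq. (6) for $\tilde y^J$ yields
$$\Delta_b\le\Delta_a+\big(\text{reduced cost of }(a,M(b))\text{ under }p(K)\big).$$
Thus $\Delta$ does not increase from parent to child. It vanishes at the roots outside $J$, and hence everywhere outside $X$. The same inequality now gives $\Delta_b\le\rho_b$ for the nonroots $b\in X$, and therefore $\Delta_a\le h_a$ for all $a\in X$. This proves the claim.

Using Eq. (8), summing over $B$, and applying Lemma 4, we obtain
$$\Pr\big((I,B(I))\text{ is not rigid}\big)\le n^{13r}\sum_{J\subset U}\Pr(A_J)\le2^rn^{-7r}.$$
There are at most $n^r$ sets $I$, and the result follows. **Q.E.D.**

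Suppose now that $(I,B)$ is rigid and $v(0)\le\omega$. For $0\le z\le4rL/m$ and $i\in U$, let $y_i(z)$ be the largest $t$ such that $v(t\mathbf 1_i)\le\omega$ and $|v(t\mathbf 1_i)|\le|v(0)|+z$. Put
$$W(z)=v\big(y(z)\big)=\max_{i\in U}\,v\big(y_i(z)\mathbf 1_i\big).$$
The next lemma says that all the searches together raise the prices hardly more than one of them may.

**Lemma 6:** We have $|W(z)|\le|v(0)|+z+\delta L$.

**Proof:** Call $|v|-|v(0)|$ the *excess* of $v$. We combine the $r$ vectors $y_i(z)\mathbf 1_i$ in pairs, in $\lceil\log_2r\rceil\le L$ rounds, and show by induction that after $j$ rounds each excess is at most $z+j\delta$.

When $y$ and $y'$ are combined, their supports are disjoint, so $v(y+y')=\max\{v(y),v(y')\}$. This vector is at most $\omega$. Its excess is at most the sum of the two excesses, hence at most $2(z+\delta L)\le10rL/m$ by Eq. (4). So $y+y'$ is tame.

In each coordinate, $v(y+y')$ agrees with $v(y)$ or with $v(y')$. It therefore differs from one of them in at most $n/2$ coordinates. By rigidity, its excess is larger than the excess of that vector by at most $\delta$. **Q.E.D.**

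Let $\mathcal G$ be the event that the bound of Lemma 2(d) holds and that, for all $k$ with $1\le n-k\le m_0$ and all $I\subset K$ of size $k$, the pair $(I,B(I))$ is rigid and $z_i\le4rL/m$ for all $i\in K\setminus I$. Each inequality $z_i\le4rL/m$ fails with probability $n^{-4r}$. With Lemma 5, this gives $\Pr(\mathcal G)=1-O(1/n)$.

We now return to the run. Let $D_k$ be the number of distinct terminals of the paths $\Gamma(I_k,i)$, $i\in K\setminus I_k$. Call stage $k$ *short* if $s(I_k,i)\le n/2$ for some $i\in K\setminus I_k$.

**Lemma 7:** For a nonanticipative implementation of width $P$, and $1\le n-k\le m_0$,
$$\Pr(\mathcal G\text{ and }D_k>L+1)\le n^{-2},\qquad \Pr(\mathcal G\text{ and stage $k$ is short})\le2L^{-2}.$$

**Proof:** Fix $I$ and $B$, and let $\mathcal E$ be the event that $I_k=I$ and $B(I)=B$. These events partition the probability space. It is therefore enough to bound the probability of each stated event intersected with $\mathcal E$ by the stated factor times $\Pr(\mathcal E)$.

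Condition on $\xi$ and on all entries that are not free. We may assume that $(I,B)$ is rigid and $v(0)\le\omega$, since otherwise $\mathcal E\cap\mathcal G$ is empty. By nonanticipation, $\mathcal E$ is, up to a null set, an increasing event in the free entries. We use Harris' inequality [Har60]: for independent variables, the probability that an increasing and a decreasing event both occur is at most the product of their probabilities.

Fix $i\in U$. Condition further on $B(I)=B$, and on the position and value of the free entry at which the search for $i$ stops. This determines $u(I+i)$. The other free entries are independent, and each $c_{ao}$ is $u_a(I+i)$ plus an exponential variable with mean one.

If $u(I+i)\le\omega$ and $z_i\le4rL/m$, let $H_i$ be the number of these other entries that satisfy $c_{ao}\le W_a(z_i)$. Otherwise let $H_i=0$. In the first case $W(z_i)\ge u(I+i)$, and $H_i$ is a sum of independent indicators. By Lemma 6 and Eq. (4), its mean is at most
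$$m\big(|W(z_i)|-|u(I+i)|\big)\le m\delta L\le L^{-2}.$$
So $H_i>L$ has probability at most $L^{-2L}\le n^{-3}$. This is a decreasing event. Harris' inequality, averaged over the further conditioning, gives
$$\Pr(\mathcal E\text{ and }H_i>L)\le n^{-3}\Pr(\mathcal E).$$

On $\mathcal E\cap\mathcal G$, choose the person $i\in U$ with the largest $z_i$. Then $u(I+i')\le W(z_i)$ for every $i'\in U$. Hence the last arc of every path $\Gamma(I,i')$ is a free entry with $c_{ao}\le W_a(z_i)$, and $D_k\le1+H_i$. Summing the preceding inequality over $i$ proves the first bound.

Suppose next that $\mathcal E\cap\mathcal G$ holds and $s(I,i)\le n/2$ for some $i\in U$. By Lemma 1(a), the vectors $u(I+i)$ and $v(0)$ differ in at most $n/2$ coordinates, so rigidity gives $z_i\le\delta$. Thus some free entry satisfies $c_{ao}\le W_a(\delta)$. This is again a decreasing event. Given $B(I)=B$, the free entries are independent, and by Lemma 6 the event has probability at most $m(\delta+\delta L)\le2L^{-2}$. Harris' inequality gives the second bound. **Q.E.D.**

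We can now prove the main result.

**Proposition 2:** Let the costs be independent exponential variables and the initial prices be zero. Consider a nonanticipative implementation of width $P$, and let $P^*=\min\{P,n^{1/3}\}$. With probability $1-o(1)$, uniformly in $P$ and in the implementation, the run contains a sequence of at least
$$\frac{2}{3}\,\frac{\sqrt{n/P^*}}{\ln^6n}$$
accepted iterations, each of which scans more than $n/2$ persons and reads the master pair after the preceding one has been accepted. Consequently, for all sufficiently large $n$, the speedup is at most
$$3\min\big\{\sqrt P,\ n^{1/6}\big\}\,\ln^6n .$$

**Proof:** Let $D=\lfloor L\rfloor+1$. By Lemma 7 and Markov's inequality, with probability $1-o(1)$ we have $D_k\le D$ for all $k$ with $1\le n-k\le m_0$, and at most $m_0L^{-3/2}$ of these stages are short. Assume that this is so.

From the last $m_0$ acceptances, form $\lfloor m_0/(D+1)\rfloor$ disjoint groups of $D+1$ consecutive ones. Consider the group that leads from stage $k$ to stage $k+D+1$. Suppose that one of its iterations, for person $i$, has read stage $k$ or an earlier stage. Then $i\in K\setminus I_k$, and its terminal is unassigned at stage $k$. By Lemma 1(b), its path is $\Gamma(I_k,i)$. Accepted iterations have distinct terminals, so the group contains at most $D_k\le D$ iterations of this kind.

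Some iteration of the group has therefore read one of the stages $k+1,\ldots,k+D$. It did so after all iterations of the earlier groups had been accepted. Unless one of these stages is short, it scans more than $n/2$ persons.

Discarding the groups that have a short stage leaves $(1-o(1))\,m_0/L$ groups, which proves the first assertion. It follows that
$$E[T]\ge(1-o(1))\,\frac{n^{3/2}}{3\sqrt{P^*}\,L^6}.$$
Since $E[T_{\rm ser}]\sim\sqrt{\pi/6}\;n^{3/2}$ and $\sqrt{\pi/6}<1$, the bound on the speedup follows. **Q.E.D.**

In a synchronous implementation, the iterations of this sequence belong to different rounds. Taking $P=n$, we see that with probability $1-o(1)$ a nonanticipative synchronous implementation needs $\Omega(n^{1/3}/\log^6n)$ rounds, even if every unassigned person has a processor of its own.

## 5. RELATION TO THE COMPUTATIONAL RESULTS

The experiments of [BeC89] count as sequential only the last iteration, in which a single person remains. In our model that iteration makes at most $n$ scans, and so it limits the speedup only to the order of $\sqrt n$. Proposition 2 shows that the sequential part is polynomially longer. It begins while about $n^{1/3}$ persons, up to logarithmic factors, are still unassigned, because their shortest paths all lead to a few objects. Removing the synchronization does not affect this obstacle.

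The bounds are asymptotic, and they do not predict the published timings. Those experiments used $n=1000$, integer costs, an initialization by column reduction, and a data-dependent order of acceptance. In particular, the observed speedup of about 2 is not an instance of Proposition 1. Our results also leave room for parallelism inside a single search, and for methods that change the prices of unassigned objects or reuse rejected work. We have not shown that the constant 2, or the exponents $1/2$ and $1/6$, are attained.
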